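# Perfect simulation of a continuous one-dimensional loss network at every arrival rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample exactly a finite window of the equilibrium of Kelly's loss network on $\mathbb R$, defined as the limit of the finite-cable equilibria. The algorithm works for every arrival rate $\lambda$, every capacity $C$ and every length distribution $\pi$ with finite second moment. If $\pi$ has a finite moment of some order greater than two, the mean number of real-arithmetic operations is polynomial in $\lambda$ and $C$ and linear in the length of the window. The main ingredient is that, for bounded calls, the correlation length is at most quadratic in the offered load, whatever the capacity.

## 1. Introduction

In the continuous loss network of Kelly (1991), calls compete for an infinite cable that carries at most $C$ of them past each point. Requests arrive at rate $\lambda$ per unit of time and of cable. A request at $x$ asks for the segment $[x,x+u)$, where $u>0$ has law $\pi$, with first and second moments $\rho_1$ and $\rho_2$. The request is lost if some point of the segment is full. Otherwise it holds the segment for an exponential time of mean one.

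On a finite cable the equilibrium is a Poisson process of segments conditioned to respect the capacity. Kelly proposed the limit $\mu$ of these laws, a conditioned $M/G/\infty$ queue, as the equilibrium of the infinite cable. Ferrari and Garcia (1998) constructed the limit for phase-type $\pi$. Fernández, Ferrari and Garcia (2002) sampled it exactly with the clan of ancestors method when $\lambda(\rho_2+\rho_1+1)<1$. Garcia and Marić (2005) enlarged this range to

$$\lambda<\frac{4}{3\rho_1+\sqrt{\rho_1^2+8\rho_2}}.\tag{1.1}$$

Condition (1.1) keeps the offered load $\lambda\rho_1$ below $2/3$, however large $C$ is. Better estimates of the same clan are unlikely to change this picture: for calls of fixed length, the simulations of Garcia and Marić indicate that it becomes infinite near load $1.41$. The loads of practical interest are comparable with $C$.

We remove the restriction on $\lambda$. Suppose $\rho_2<\infty$, and let $H$ be any number such that

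$$\lambda H\ge C,\qquad \lambda^2(1+2\lambda\rho_1)^2\int_{(H,\infty)}u^2\,\pi(du)\le\frac1{2500}.\tag{1.2}$$

Theorem 6.6 shows that a window of length $L$ of $\mu$ can be sampled exactly at mean cost at most

$$K\,(1+L/H)\,(\lambda H)^K,\tag{1.3}$$

where $K$ is an absolute constant and cost is counted as in Section 2. If $\pi$ is supported in $(0,H_0]$, one can take $\lambda H=\max(C,\lambda H_0)$. If $\pi$ has a finite moment of order greater than two, Markov's inequality gives an $H$ with $\lambda H$ polynomially bounded in $\lambda$ and $C$. Critically loaded and overloaded cables are included.

Two results lead to this. The first is that, for calls of length at most $H_0$, correlations decay exponentially on the scale $2H_0(1+2\lambda\rho_1)^2$ (Theorem 4.3). The usual regeneration argument gives a scale exponential in the load, because the free process leaves a point uncovered with probability $e^{-\lambda\rho_1}$. The second is that finite cables with arbitrary capacity profiles can be sampled exactly in polynomial mean time (Section 5). Together they allow a clan of ancestors built from blocks of cable, and this clan is always sub-critical.

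For general finite loss networks, computing the normalizing constant is #P-complete (Louth, Mitzenmacher and Kelly, 1994). Blanchet and Dong (2015) sample finite networks by coupling them with infinite-server systems. Chan, Heydenreich and Jansen (2026) prove exponential decay of correlations for one-dimensional pair potentials by renewal theory. Göbel et al. (2026) derive spatial mixing of Gibbs point processes from spectral gaps.

Several ideas are borrowed. Quadratic forms with one positive direction are the basic tool of Brändén and Huh (2020), applied to contingency tables by Brändén, Leake and Pak (2023). Reweighting defective states and learning the weights by annealing is due to Jerrum, Sinclair and Vigoda (2004).

The scheme of Sections 3 and 5 consists of a flow refined one coordinate at a time, an adaptive order of exposure, and a variance bound for the target component alone. It follows our recollection of a preprint of OpenAI (2026) on common bases of two matroids. We cite that preprint from memory, use no statement from it, and claim no priority for the scheme. An approximate version of Theorem 5.2 may well follow from it. What the infinite cable needs in addition is the bound (3.4), summed over many calls at once, and the decay of correlations that it yields.

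## 2. Loss networks

A *call* is an interval $\gamma=[x,y)$. A configuration $\eta$ is a locally finite collection of calls, and its *load* is $m_\eta=\sum_{\gamma\in\eta}1_\gamma$.

A *network* $(\nu,c)$ consists of a finite measure $\nu$ on calls and a right-continuous step function $c$ with nonnegative integer values. Its equilibrium $\mu_{\nu,c}$ is the Poisson process of intensity $\nu$ conditioned on $m_\eta\le c$. For a bounded interval $I$, we write $\mu_I$ when $c\equiv C$ and $\nu$ is the restriction of $\lambda\,dx\,\pi(du)$ to calls inside $I$.

Let $\mathcal G$ be a set of calls. Given the configuration $\sigma$ outside $\mathcal G$, the calls in $\mathcal G$ form the network $(\nu|_{\mathcal G},c-m_\sigma)$. Hence

$$\mu_{\nu,c}(\text{no call in }\mathcal G)\ge e^{-\nu(\mathcal G)}.\tag{2.1}$$

By the Mecke formula, the mean number of calls in $\mathcal G$ is

$$\int_{\mathcal G}\mu_{\nu,c}(m_\eta\le c-1_\gamma)\,\nu(d\gamma).\tag{2.2}$$

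**Cost.** We charge one unit for an arithmetic operation, comparison, exponential or logarithm on real numbers, for a memory access, and for a uniform random variable. We also charge one unit for a draw from $\pi$ or from $u\,\pi(du)/\rho_1$, and for evaluating $\int_{(0,s]}u^j\pi(du)$ with $j=0,1$. The numbers $H$ and $\rho_1$ are given.

**Discrete networks.** A discrete network has nodes $0,\dots,n$, links $0,\dots,n-1$ and $M$ *slots*. Slot $k$ has an activity $a_k>0$ and two nodes $x_k\le y_k$. It holds at most one call, which uses the links $j$ with $x_k\le j<y_k$.

Let $e_v$ be the indicator of the links $j\ge v$, and put $1_k=e_{x_k}-e_{y_k}$. For a set $S$ of slots, put $m_S=\sum_{k\in S}1_k$ and $a^S=\prod_{k\in S}a_k$.

We replace the capacity constraint by a penalty $\varepsilon\in(0,1]$. For $c\in\mathbb Z^n$ and a set $B$ of slots, define

$$f(c)=\varepsilon^{\sum_j\max(-c_j,0)},\qquad W(S,c)=a^Sf(c-m_S),\qquad Z_B(c)=\sum_{S\subset B}W(S,c).\tag{2.3}$$

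These are positive and nondecreasing in $c$. Let $\mu_{B,c}=W(\cdot,c)/Z_B(c)$. We omit $B$ when it contains all slots. For $c\ge0$, the limit $\varepsilon\to0$ is the *hard* law, proportional to $a^S1\{m_S\le c\}$.

Finally, put $\nabla_kg(S)=g(S)-g(S\setminus\{k\})$ and $\mathcal E_c(g)=\sum_k\mu_c\big((\nabla_kg)^2\big)$.

## 3. Comparing two capacity profiles by a flow

Call a real function $u$ on the nodes *balanced* for $(B,c)$ if $\sum_vu(v)Z_B(c+e_v)=0$. For a node $z$, put

$$\Phi_z(B,c,u)=-\sum_{v,w}u(v)u(w)\,Z_B(c+e_v+e_w-e_z).\tag{3.1}$$

**Proposition 3.2.** *If $u$ is balanced for $(B,c)$, there are functions $\beta_k$, $k\in B$, such that for every $g$ and every node $z$,*

$$\sum_vu(v)\sum_{S\subset B}W(S,c+e_v)g(S)=\sum_{k\in B}\sum_{S\subset B}W(S,c+e_{x_k})\,\beta_k(S)\,\nabla_kg(S),\tag{3.3}$$

$$\sum_{k\in B:\,x_k\le z}\ \sum_{S\subset B}W(S,c+e_{x_k})\,\beta_k(S)^2\le\Phi_z(B,c,u).\tag{3.4}$$

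*In particular $\Phi_z(B,c,u)\ge0$.*

*Proof.* We use induction on $|B|$. For $B=\emptyset$, (3.3) is the balance condition. Put $d=c-e_z$ and $Q(v,w)=f(d+e_v+e_w)$. Comparing link by link gives

$$Q(v,w)=\frac{f(d+e_v)f(d+e_w)}{f(d)}\,h(\max(v,w)),\qquad h(v)=\varepsilon^{\#\{j\ge v:\ d_j=-1\}}.$$

The function $h$ is nondecreasing with $h(n)=1$, and

$$h(\max(v,w))=1-\sum_{j<n}\big(h(j+1)-h(j)\big)1\{v\le j\}1\{w\le j\}.$$

Thus $Q$ is a matrix of rank one minus a positive semidefinite matrix, and has at most one positive eigenvalue. Balance says that $u$ is $Q$-orthogonal to $\delta_z$, and $Q(z,z)>0$. Therefore $Q(u,u)\le0$, which is (3.4).

Now take $i\in B$, and write $B'=B\setminus\{i\}$, $x=x_i$, $y=y_i$, $a=a_i$. We have

$$Z_B(\cdot)=Z_{B'}(\cdot)+aZ_{B'}(\cdot-1_i),\qquad c-1_i+e_x=c+e_y.$$

Define

$$\alpha=\frac{\sum_vu(v)Z_{B'}(c+e_v)}{Z_{B'}(c+e_y)},\qquad u^0=u-\alpha\delta_y,\qquad u^1=u+\frac\alpha a\delta_x.$$

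Then $u^0$ is balanced for $(B',c)$ and $u^1$ is balanced for $(B',c-1_i)$. Let $\beta^0$ and $\beta^1$ be the functions given by induction. For $k\in B'$ and $T\subset B'$, set

$$\beta_k(T)=\beta^0_k(T),\quad \beta_k(T\cup\{i\})=\beta^1_k(T),\quad \beta_i(T)=0,\quad\beta_i(T\cup\{i\})=-\alpha/a.$$

In the left side of (3.3), replace $u$ by $u^0$ in the terms with $i\notin S$, and by $u^1$ in the others. The resulting sums give the terms $k\ne i$ on the right. The remainder is

$$\alpha\sum_{T\subset B'}W(T,c+e_y)\big(g(T)-g(T\cup\{i\})\big).$$

This is the term $k=i$, because $W(T\cup\{i\},c+e_x)=aW(T,c+e_y)$.

Next expand $\Phi_z(B',c,u^0)+a\Phi_z(B',c-1_i,u^1)$. The two cross terms are $\pm2\alpha\sum_vu(v)Z_{B'}(c+e_v+e_y-e_z)$, and they cancel. Hence

$$\begin{aligned}\Phi_z(B,c,u)={}&\Phi_z(B',c,u^0)+a\,\Phi_z(B',c-1_i,u^1)\\&+\alpha^2Z_{B'}(c+2e_y-e_z)+\frac{\alpha^2}aZ_{B'}(c+e_x+e_y-e_z).\end{aligned}$$

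The first line on the right bounds the terms $k\neq i$ of (3.4). If $x\le z$, the last summand is at least $(\alpha^2/a)Z_{B'}(c+e_y)$, which is the term $k=i$. $\square$

**Differences of means.** For nodes $v,w$, let $\Delta=\mu_{B,c+e_v}(g)-\mu_{B,c+e_w}(g)$, and put

$$\Psi_z=\frac{2Z_B(c+e_v+e_w-e_z)}{Z_B(c+e_v)Z_B(c+e_w)},\qquad D_k=\sum_{S\subset B}W(S,c+e_{x_k})(\nabla_kg(S))^2.$$

The function $u=\delta_v/Z_B(c+e_v)-\delta_w/Z_B(c+e_w)$ is balanced and has $\Phi_z\le\Psi_z$. Applying the Cauchy–Schwarz inequality to (3.3), one slot at a time or to all slots together, gives

$$\Delta^2\le M\sum_{k\in B}\Psi_{x_k}D_k,\tag{3.5}$$

$$\Delta^2\le\Psi_z\sum_{k\in B}D_k\quad\text{if $g$ depends only on slots with }x_k\le z.\tag{3.6}$$

**A triangle inequality.** The ratios $R_{vw}=Z_B(c+e_v-e_w)/Z_B(c)$ satisfy

$$R_{vz}R_{zw}\le2R_{vw}.\tag{3.7}$$

To see this, put $Q(i,j)=Z_B(c-e_w-e_z+e_i+e_j)$. The function $u=\delta_v/Q(v,z)+\delta_w/Q(w,z)-2\delta_z/Q(z,z)$ is balanced for $(B,c-e_w)$. Therefore

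$$0\ge Q(u,u)\ge\frac{2Q(v,w)}{Q(v,z)Q(w,z)}-\frac4{Q(z,z)},$$

which is (3.7).

**Decomposition of the variance.** Reveal the slots of a sample from $\mu_c$ one at a time, in a possibly adaptive order, until all the slots on which $g$ depends are known. At a given step, let $T$ be the set of slots found occupied, $i$ the next slot, and $B$ the other unrevealed slots. Put $c'=c-m_T$, $Z_0=Z_B(c')$ and $Z_1=Z_B(c'-1_i)$.

The conditional means of $g$ with $i$ occupied and with $i$ empty differ by

$$\mu_{B,c'-1_i}\big(\nabla_ig(T\cup\{i\}\cup\cdot)\big)-\Delta,\qquad\text{where }\Delta=(\mu_{B,c'}-\mu_{B,c'-1_i})\big(g(T\cup\cdot)\big).$$

Orthogonality of martingale increments, with Jensen's inequality for the first term, gives

$$\operatorname{Var}_{\mu_c}(g)\le2\mathcal E_c(g)+\frac2{Z(c)}\sum_{\rm steps}\frac{a^Ta_iZ_0Z_1}{Z_0+a_iZ_1}\,\Delta^2.\tag{3.8}$$

The sum runs over all vertices of the decision tree. Bounds (3.5) and (3.6) apply to this $\Delta$ with capacity $c'-e_{x_i}$ and nodes $x_i,y_i$. In that case

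$$\Psi_z=\frac{2Z_B(c'+e_{y_i}-e_z)}{Z_0Z_1},\qquad a^TD_k=\sum_{S\subset B}W(T\cup S,c+e_{x_k}-e_{x_i})\big(\nabla_kg(T\cup S)\big)^2.\tag{3.9}$$

## 4. Decay of correlations along the cable

For $\Lambda>0$, put $\theta=\sqrt{1-(1+2\Lambda)^{-2}}$.

**Proposition 4.1.** *Let $A$ be a set of slots that use a common link, with $\sum_{k\in A}a_k\le\Lambda$. Under $\mu_c$, the correlation between a function of $S\cap A$ and a function of $S\setminus A$ is at most $\theta$.*

*Proof.* Let $g$ depend only on $S\cap A$, and reveal $A$ in increasing order of $x_k$. All $i,k\in A$ satisfy $x_k\le y_i$. So at each step (3.6) applies with $z=y_i$, for which $\Psi_z=2/Z_1$.

The unrevealed slots of $A$ have $e_{x_k}\le e_{x_i}$, so the weights in (3.9) are at most $W(T\cup S,c)$. The steps that reveal $i$ therefore contribute at most $4a_i\mathcal E_c(g)$ to (3.8), and

$$\operatorname{Var}(g)\le(2+4\Lambda)\,\mathcal E_c(g).\tag{4.2}$$

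Now let $F$ depend only on $S\setminus A$, and take $g(T)=\mathbb E[F\mid T]$, where $T=S\cap A$. For $k\in A\setminus T$, put

$$\psi=f(c-m_S-1_k)/f(c-m_S)\le1,\qquad q=\mathbb E[\psi\mid T].$$

The probability of $T\cup\{k\}$ is $a_kq$ times that of $T$. Moreover,

$$q\big(g(T\cup\{k\})-g(T)\big)^2=q^{-1}\,\mathbb E[\psi\,(F-g(T))\mid T]^2\le\operatorname{Var}(F\mid T).$$

Summing gives $\mathcal E_c(g)\le\Lambda(\operatorname{Var}F-\operatorname{Var}g)$. With (4.2) and $1+2\Lambda+4\Lambda^2\le(1+2\Lambda)^2$, this yields $\operatorname{Var}g\le\theta^2\operatorname{Var}F$, which is the claim. $\square$

The constant depends neither on the number of slots nor on the capacities, so it survives the passage to the continuum.

**Theorem 4.3.** *Let $(\nu,c)$ be a network whose calls have length at most $H_0$, with $\nu\{\gamma:t\in\gamma\}\le\Lambda$ for all $t$. Let $F$ and $G$ be square-integrable functions of the calls meeting $(-\infty,t]$ and $[t+jH_0,\infty)$ respectively, where $j\in\mathbb N$. Then, under $\mu_{\nu,c}$,*

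$$|\operatorname{Cov}(F,G)|\le\exp\Big(-\frac j{2(1+2\Lambda)^2}\Big)\sqrt{\operatorname{Var}F\,\operatorname{Var}G}.$$

*Proof.* Let $X_t$ be the collection of calls containing $t$. We first show that a function of $X_t$ and a function of the other calls have correlation at most $\theta$. By density in $L^2$, we may take them to be bounded functions of the numbers of calls in finitely many sets.

Impose the capacity only on a finite set of points containing $t$, and regard these points as links. Partition the calls into finitely many classes, according to those sets and to the links they use. Represent a class of mass $b$ by $M'$ slots of activity $b/M'$, and apply Proposition 4.1.

Now let $\varepsilon\to0$, then $M'\to\infty$, and then let the set of points increase to a dense set. The laws of the counts converge in total variation at each stage. At the last stage this holds because, by right-continuity, the conditioning events decrease to $\{m_\eta\le c\}$.

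Given $X_t$, the calls to the left and to the right of $t$ are independent. Hence $X_t,X_{t+H_0},\dots,X_{t+jH_0}$ is a Markov chain, and $F,G$ may be replaced by their conditional means given its first and last terms. No call belongs to two consecutive terms. So each transition contracts centred $L^2$ norms by the factor $\theta\le\exp\big(-\tfrac12(1+2\Lambda)^{-2}\big)$. $\square$

## 5. Perfect simulation of a finite cable

### 5.1 A variance bound

Write $\mu_{vw}=\mu_{c+e_v-e_w}$ and $\mathcal E^*=\sum_{v,w}\mathcal E_{c+e_v-e_w}$. Let $R_{vw}$ be the ratios of (3.7) for the set of all slots.

**Proposition 5.1.** *For every $g$ and all nodes $v,w$,*

$$\operatorname{Var}_{\mu_c}(g)\le18M^2\mathcal E^*(g),\qquad\big(\mu_{vw}(g)-\mu_c(g)\big)^2\le4M\mathcal E^*(g).$$

*Proof.* For the second bound, apply (3.5) with capacity $c-e_w$. With $z=x_k$,

$$\Psi_zD_k=\frac{2R_{vz}R_{zw}}{R_{vw}}\,\mu_{zw}\big((\nabla_kg)^2\big),$$

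and the fraction is at most $4$ by (3.7).

For the first bound we choose the order in (3.8). At a given step, let $U$ be the set of all unrevealed slots, and let $R'$ be the ratios for $(U,c')$. Some $i\in U$ satisfies

$$R'_{x_ix_k}R_{x_kx_i}\le4\quad\text{for all }k\in U.$$

Otherwise we could follow violating pairs around a cycle of some length $j$ and obtain a product larger than $4^j$. But (3.7) bounds the product of the $R'$ around the cycle by $2^j$, and likewise the product of the $R$.

Reveal this $i$. We have $Z_0+a_iZ_1=Z_U(c')$ and $a_iZ_B(c'+e_{y_i}-e_z)\le Z_U(c'+e_{x_i}-e_z)$. By (3.5) and (3.9), the step contributes at most

$$\frac{4M}{Z(c)}\sum_kR'_{x_ix_k}\,a^TD_k\le16M\sum_k\frac{a^TD_k}{Z(c+e_{x_k}-e_{x_i})}$$

to (3.8). Steps at the same depth involve disjoint sets of configurations. Each of the $M$ depths therefore contributes at most $16M\mathcal E^*(g)$. $\square$

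### 5.2 Discrete networks

**Theorem 5.2.** *If $c\ge0$ and all $a_k\le1$, the hard law of a discrete network can be sampled exactly at mean cost polynomial in $M$ and $n$.*

*Proof.* Below, "poly" denotes a fixed polynomial in $M$ and $n$, which may change from line to line.

*Step 1: reduction to positive weights.* Put $D=(M+1)n$, $s^*=\lceil D\log_2(4M)\rceil$ and $\varepsilon_s=2^{-s/D}$. Raise each activity to $a'_k=\max(a_k,1/(4M))$. It suffices to sample $\mu_c$ with these activities and $\varepsilon=\varepsilon_{s^*}$. We then reject $S$ if it is overloaded, and otherwise accept it with probability $\prod_{k\in S}a_k/a_k'$.

An overloaded $S$ contains a slot whose removal multiplies its weight by at least $1/\varepsilon$. So overload has probability at most $M\varepsilon\le1/4$. The probability that some raised slot is occupied is also at most $1/4$. From now on we drop the primes.

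*Stage* $s$ is the model with penalty $\varepsilon_s$, and $\mu^s$ is its law $\mu_c$. Stage $0$ is a product measure with $R\equiv1$. From one stage to the next, every $W(S,c+e_v-e_w)$ is multiplied by a number in $[1/2,1]$. So $\mu^s\le2\mu^{s+1}$, and each $R_{vw}$ changes by a factor of at most $2$. Also $\mu^s(S)\ge\mu_*:=(8M)^{-M-D}$.

*Step 2: a chain for one stage.* Given weights $\omega_{vw}>0$, define

$$\hat W(S)=\sum_{v,w}\omega_{vw}W(S,c+e_v-e_w),\qquad r_{vw}(S)=\frac{\omega_{vw}W(S,c+e_v-e_w)}{\hat W(S)}.$$

The normalization of $\hat W$ is $\hat\mu=\sum\bar r_{vw}\mu_{vw}$, where $\bar r_{vw}=\hat\mu(r_{vw})$ is proportional to $\omega_{vw}R_{vw}$. Call the weights *good* if all $\omega_{vw}R_{vw}$ lie in $[1/4,4]$. In that case $\bar r_{vw}\ge1/V$, where $V=16(n+1)^2$.

Let $P$ be the Metropolis chain for $\hat\mu$ that proposes to flip a uniformly chosen slot. Removing a call never decreases $\hat W$, so the Dirichlet form of $P$ is $\mathcal D=M^{-1}\sum\bar r_{vw}\mathcal E_{c+e_v-e_w}$. For good weights, Proposition 5.1 gives

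$$\operatorname{Var}_{\mu_c}(g)\le\Gamma\mathcal D(g),\qquad\big(\mu_{vw}(g)-\mu_c(g)\big)^2\le\Gamma\mathcal D(g),\qquad\Gamma=18M^3V.\tag{5.3}$$

Put $r=r_{00}$ and $\bar r=\bar r_{00}$, so that $r\hat\mu=\bar r\mu_c$. Define a kernel $\mathcal K$ as follows: at $S$, stop with probability $r(S)/(1+r(S))$, and otherwise make a $P$-step and repeat. Then $h=\mathcal Kg$ solves

$$(I-P)h=r\,(g-h).$$

Integrating against $\hat\mu$ shows that $\mathcal K$ preserves $\mu_c$. If the weights are good and $\mu_c(g)=0$, then in $L^2(\mu_c)$

$$\|h\|^2\le\Gamma\mathcal D(h)=\Gamma\bar r\,\mu_c\big(h(g-h)\big)\le\Gamma\big(\|h\|\|g\|-\|h\|^2\big).$$

Thus $\|h\|\le\frac\Gamma{1+\Gamma}\|g\|$, and

$$|\mathcal K^t(S,S')/\mu_c(S')-1|\le e^{-t/(1+\Gamma)}/\mu_*.$$

The mean number $\tau(S)$ of $P$-steps in one $\mathcal K$-step solves $(I-P)\tau+r\tau=1$. Hence $\mu_c(\tau)=1/\bar r\le V$.

Suppose we have good weights for the stages up to $s$. Start from an exact sample of stage $0$, and apply $\lceil(1+\Gamma)\log(1/\mu_*)\rceil$ steps of $\mathcal K$ at each stage in turn. Each stage $j$ ends with a law at most $2\mu^j\le4\mu^{j+1}$, and the latter bound persists throughout stage $j+1$. So this *passage through the stages* has polynomial mean cost and returns a law at most $2\mu^s$.

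*Step 3: learning the weights.* At a stage with good weights, put $\phi=r_{vw}/\bar r_{vw}-1$. By (5.3),

$$|\hat\mu(\phi h)|=|\mu_{vw}(h)-\hat\mu(h)|\le2\sqrt{\Gamma\mathcal D(h)}.$$

Taking $h=(I-P)^{-1}\phi$ gives $\hat\mu\big(\phi\,(I-P)^{-1}\phi\big)\le4\Gamma$. For $x\in[-1,1)$ we have $\sum_{i,j=1}^tx^{|i-j|}\le2t/(1-x)$. By the spectral theorem, the average of $\phi$ over $t$ stationary $P$-steps has variance at most $8\Gamma/t$.

Start $P$ from a fresh passage through the stages, whose law is at most $2V\hat\mu$. Let $\hat r_{vw}$ be the time average of $r_{vw}$. With $t={\rm poly}$, Chebyshev's inequality puts all the ratios $\hat r_{vw}/\bar r_{vw}$ in $[2/3,4/3]$, except with probability $1/(8s^*)$. The weights

$$\omega'_{vw}=\frac{\omega_{vw}\hat r_{00}}{\omega_{00}\hat r_{vw}}$$

then satisfy $\omega'_{vw}R_{vw}\in[1/2,2]$, so they are good for the next stage.

Begin with $\omega\equiv1$ and iterate. Abort, returning arbitrary weights, if a passage exceeds $8s^*$ times the bound on its mean cost. Clip all weights to $[2^{-s^*-2},2^{s^*+2}]$, which does not affect good ones. Such a *run* has polynomial worst-case cost. With probability at least $3/4$ it returns a table of weights that is good at every stage.

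*Step 4: removing the error.* We use a rare exact correction, as in Göbel, Liu, Manurangsi and Pappik (2024). Take the entrywise median of an odd number $J$ of independent runs. By Hoeffding's inequality it is good except with probability $e^{-J/8}$. Use it for one passage through all the stages, with $\lceil(1+\Gamma)J\rceil$ extra $\mathcal K$-steps at the end. The law $\tilde\mu$ of the result, averaged over the table, satisfies

$$\tilde\mu\le(1+\delta)\mu^{s^*},\qquad\delta=2e^{-J/8}/\mu_*.$$

Clipping ensures $r\ge e^{-\rm poly}$, so bad tables add at most $Je^{{\rm poly}-J/8}$ to the mean cost.

With probability $1/(1+\delta)$, return this result. Otherwise compute $\tilde\mu$ and $\mu^{s^*}$ exactly, and sample from $((1+\delta)\mu^{s^*}-\tilde\mu)/\delta$. The output has law $\mu^{s^*}$.

The exact computation costs $(2J)^{\rm poly}$. Indeed, one run has $e^{\rm poly}$ outcomes, which can be enumerated with their probabilities. A table has $d={\rm poly}$ entries, so there are $e^{\rm poly}$ possible median tables. Their joint distribution function at a given table is found by a recursion on $d$ counters in $\{0,\dots,J\}$, which record how many runs fall at or below each entry. Given the table, the law of the result is obtained by multiplying the matrices $\mathcal K=(I-P+r)^{-1}r$, of order $2^M$.

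A large enough polynomial $J$ makes both exceptional contributions to the mean cost at most one. $\square$

**Corollary 5.4.** *Consider a line of $n$ links with capacities $c_j$, and Poisson traffic of intensity $\nu_\gamma$ on each route $\gamma$ of consecutive links. Its equilibrium can be sampled exactly at mean cost polynomial in $n$, $\sum c_j$ and $\sum\nu_\gamma$.*

*Proof.* Give each route $M'$ slots of activity $\nu_\gamma/M'$, where $M'=\lceil\sum\nu_\gamma\rceil+(\sum c_j)^2$. This multiplies the weight $\prod\nu_\gamma^{n_\gamma}/n_\gamma!$ of the call numbers by $b=\prod_\gamma\prod_{j<n_\gamma}(1-j/M')$. Since $\sum n_\gamma\le\sum c_j$, we have $b\in[1/2,1]$. Accept with probability $1/(2b)$. $\square$

### 5.3 Continuous networks

**Theorem 5.5.** *Let $\nu$ be the restriction of $\lambda\,dx\,\pi(du)$ to calls of length at most $H$ inside a bounded interval $I$. Then $\mu_{\nu,c}$ can be sampled exactly at mean cost polynomial in $\lambda|I|$ and the number of jumps of $c$.*

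*Proof.* Choose a grid on $I$ that contains the jumps of $c$ and has mesh $h\le1/(8\lambda(1+\lambda|I|))$. Almost surely no endpoint of a call lies on the grid. Take as links the open cells and the interior grid points, in their natural order. A cell has the capacity given by $c$. A grid point has the smaller of the capacities of its two neighbouring cells.

The *class* of a call is the pair of cells containing its endpoints. Give each class of mass $b>0$ one slot, of activity $e^b-1\le1$. The slot uses the links strictly between the two cells if they differ, and the cell itself if they coincide. Let $S(\eta)$ be the set of nonempty classes of $\eta$. If $\eta$ is feasible, so is $S(\eta)$.

Draw $S$ by Theorem 5.2, and fill each of its classes with a Poisson sample conditioned to be nonempty. A class is occupied with probability at most $1-e^{-b}$, so filling by rejection needs at most one trial per class on average. The result $\eta$ is the Poisson process conditioned on the decreasing event that $S(\eta)$ is feasible. Accepting it if $m_\eta\le c$ gives $\mu_{\nu,c}$.

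Suppose that no cell contains endpoints of two different calls. Then each class has at most one call, and each cell is partly covered by at most one call. If that call lies inside the cell, it is counted on the cell's link. If not, it is counted at one end of the cell, together with all the calls that cover the cell. In either case the capacity is respected, so $\eta$ is accepted.

By Harris' inequality, the rejection probability is therefore at most $\sum_{\rm cells}\frac12(2\lambda|{\rm cell}|)^2\le2\lambda^2h|I|\le1/4$. $\square$

## 6. Backward-Forward Algorithm applied to blocks

Assume (1.2) and rescale the cable so that $H=1$. Then $\lambda\ge C\ge1$, and $\Lambda:=\lambda\rho_1\le2\lambda$. Put

$$\ell=2+\lceil16(1+2\Lambda)^2\lambda\rceil,\qquad N=2C\lceil\lambda\rceil,\qquad\kappa=1-\frac1{4N}.\tag{6.1}$$

Note that $3/4\le\kappa^N\le4/5$.

A call is *short* if its length is at most $1$, and *long* otherwise. The *section* $X_j$ is the collection of short calls containing $j\ell$. The *gaps* are the intervals $(j\ell,(j+1)\ell)$. The sections and the long calls form the *skeleton*.

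Given the skeleton, the gaps carry independent networks of short calls. Their capacity profiles have $O(C\ell)$ jumps, so Theorem 5.5 samples each of them at cost polynomial in $\lambda$.

### 6.1 Updating a section

Fix $j$, and let $\nu$ be the intensity of the short calls inside $((j-1)\ell,(j+1)\ell)$. Let $c$ be $C$ minus the load of the long calls, and let $p\le c$ be the load of $X_{j-1}\cup X_{j+1}$. Given the rest of the skeleton, $X_j$ has the law $P_p$ of the calls containing $j\ell$ under $\mu_{\nu,c-p}$.

The next proposition allows most updates to ignore $p$, in the manner of Häggström and Steif (2000). Bernoulli factories were combined with spatial mixing by Anand, Göbel, Pappik and Perkins (2023).

**Proposition 6.2.** *We have $P_p\ge\kappa^NP_0$. The law $P_p^{\rm res}=(P_p-\kappa^NP_0)/(1-\kappa^N)$ can be sampled exactly at mean cost polynomial in $\lambda$.*

*Proof.* Cut the at most $2C$ calls that form $p$ into pieces. This gives $0=p_0\le\dots\le p_N=p$, where each increment is the indicator of a possibly empty interval of length at most $1/\lambda$.

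Let $q_k=\mu_{\nu,c-p_{k-1}}(m_\eta\le c-p_k)$, and let $q_k(\sigma)$ be the same probability conditioned on $X_j=\sigma$. By Bayes' formula,

$$\frac{dP_p}{dP_0}(\sigma)=\prod_{k=1}^N\frac{q_k(\sigma)}{q_k}.\tag{6.3}$$

*The factors are close to one.* Remove from $\nu$ the calls containing $j\ell$, and use the capacity $c-p_{k-1}$. In this network consider the events

$$E=\{m_\eta\le c-p_k\},\qquad E'=\{m_\eta\le c-p_{k-1}-m_\sigma\}.$$

Then $q_k(\emptyset)=\mathbb P(E)$ and $q_k(\sigma)=\mathbb P(E\mid E')$. Each event depends only on the calls meeting an interval of length $2$, and holds if there are none. So each has probability at least $e^{-3\lambda}$, by (2.1). The two intervals are at distance $\ell-2$, and Theorem 4.3 gives

$$\Big|\frac{q_k(\sigma)}{q_k(\emptyset)}-1\Big|\le e^{3\lambda}e^{-8\lambda}\le\frac1{80\lambda^2}\le\frac1{20N}.$$

Since $q_k$ is an average of values $q_k(\sigma')$, it follows that $\kappa q_k\le(1-\frac1{8N})\,q_k(\sigma)$. By (6.3), $P_p\ge\kappa^NP_0$.

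*The probabilities are not small.* The calls that meet the $k$th piece without covering it have mass at most $2$. By (2.1) they are absent with probability at least $e^{-2}$. Condition on their absence, and let $q$ be the probability that the piece fits. If it does not fit, some call covers it. So (2.2) gives $1-q\le\lambda q$, and $q_k(\sigma)\ge e^{-2}/(1+\lambda)$. Hence

$$q_k(\sigma)-\kappa q_k\ge\zeta:=\frac{e^{-2}}{8N(1+\lambda)}.\tag{6.4}$$

*Sampling.* Theorem 5.5 provides coins with success probabilities $a=\kappa q_k$ and $b=q_k(\sigma)$, and so a coin with probability $t=(1-b+a)/2$. Huber (2016) proves that, when $2t\le1-\zeta$ is known, a $2t$-coin can be produced from at most $19/\zeta$ tosses of a $t$-coin on average. Its complement is a $(b-a)$-coin.

Now toss the $a$-coin or the $(b-a)$-coin, chosen fairly each time, until the first success. This takes $2/b$ rounds on average, and the success comes from the $a$-coin with probability $a/b$.

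Finally, draw $\sigma$ from $P_p$ and toss the $N$ coins with probabilities $\kappa q_k/q_k(\sigma)$. Accept $\sigma$ unless all of them succeed. By (6.3) an accepted sample has law $P^{\rm res}_p$, and the acceptance probability is $1-\kappa^N\ge1/5$. $\square$

### 6.2 Construction of the clan of ancestors

We let the skeleton evolve through two kinds of independent Poisson events, called *items*.

* Each section $j$ is *updated* at rate one. The update is *free* with probability $\kappa^N$, and then uses $P_0$. Otherwise it uses $P^{\rm res}_p$. Its *range* is $[(j-1)\ell,(j+1)\ell]$.
* Long calls are attempted with intensity $\lambda\,dx\,\pi(du)\,dt$ and have exponential lifetimes of mean one. An attempt is *kept* if it fits with the skeleton and a fresh sample of the gaps. Its *range* is the smallest interval $[i\ell,j\ell]$ containing it.

The *ancestors* of an item at time $t$ are the earlier attempts that are alive at $t$ and meet its range, together with the last earlier update of each section it needs. A free update needs no section. Any other update of $X_j$ needs $X_{j-1}$ and $X_{j+1}$. An attempt needs all the sections in its range.

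Treat the window as an attempt at time $0$. Its *clan* consists of its ancestors in all generations, and is generated as follows.

**C1.** Set $t=0$ and examine the window.

**C2.** To examine an item, mark the sections it needs as pending. For each gap in its range, draw the Poisson family of long calls that meet the gap and are alive at $t$, with their residual lifetimes. Discard those that an earlier examination would have found, and mark the others as pending. Record the ancestors of the item among the pending objects.

**C3.** If nothing is pending, stop. If $k$ objects are pending, decrease $t$ by an exponential variable of rate $k$ and choose one of them uniformly. It is born or updated at time $t$ and ceases to be pending. If it is an update, decide whether it is free. Examine it and repeat C3.

Step C3 is correct because ages are exponential. For C2 it suffices to store, for each gap, the time of its most recent examination and the pending calls that meet it.

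### 6.3 The cleaning algorithm

**L1.** Go through the clan in increasing order of time. Perform each update by Theorem 5.5 or Proposition 6.2. Decide each attempt by sampling the gaps in its range. Both operations use only the outcomes of ancestors.

**L2.** Fill the gaps in the range of the window, and return the calls that meet the window.

### 6.4 Sub-criticality

Put $s(u)=3+u/\ell$. Give weight $1$ to an update and weight $2s(u)$ to an attempt of length $u$. Since $s(u)\le4u$ for $u>1$, and $\ell\le19(1+2\Lambda)^2\lambda$, condition (1.2) gives

$$\chi:=\lambda\ell\int_{(1,\infty)}s(u)^2\,\pi(du)\le\frac{304}{2500}<\frac18.\tag{6.5}$$

The attempts of length $v$ that are alive at a given time and meet an interval of length $d$ have intensity $\lambda(d+v)\pi(dv)$.

For an update, $d+v\le\ell s(v)$, and two sections are needed with probability at most $1/4$. So the mean weight of its ancestors is at most $1/2+2\chi\le3/4$.

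For an attempt of length $u$, $d+v\le\ell s(u)s(v)$, and at most $s(u)$ sections are needed. So the mean weight of its ancestors is at most $(1+2\chi)s(u)\le\frac34\cdot2s(u)$.

The ancestors of an item depend only on its own marks and on earlier Poisson points. By the Mecke formula these bounds multiply along generations. The mean total weight of the clan, counted with multiplicity, is therefore at most $8s(L)$. We can now state the main result.

**Theorem 6.6.** *Let $\lambda>0$, $C\ge1$ and $\rho_2<\infty$, and let $H$ satisfy (1.2).*

*(i) As $I\uparrow\mathbb R$, $\mu_I$ converges in total variation on bounded windows to a law $\mu$, which is invariant for the loss network on $\mathbb R$.*

*(ii) Steps C1–C3 and L1–L2 return an exact sample of the calls of $\mu$ that meet a window of length $L$, at mean cost at most (1.3).*

*(iii) If $\pi$ is supported in $(0,H_0]$, then $\mu$ satisfies the bound of Theorem 4.3 with $\Lambda=\lambda\rho_1$.*

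*Proof.* The clan is almost surely finite. The mean work for an item, in both sweeps, is at most its weight times a fixed polynomial in $\lambda$. Undoing the rescaling gives (1.3).

On a finite cable $I$, run the skeleton dynamics with the calls inside $I$, updating only the sections whose range lies in $I$. This preserves the skeleton law of $\mu_I$. Indeed, an update resamples a section from its conditional law $\kappa^NP_0+(1-\kappa^N)P_p^{\rm res}=P_p$. Adding a long call multiplies the density of the skeleton by the conditional probability that the call fits, which gives detailed balance for the attempts.

Start these dynamics in equilibrium at time $-T$, and fill the gaps at time $0$. The result has law $\mu_I$. On the window it agrees with the algorithm whenever all the items of the clan occur after $-T$ and all the ranges involved lie in $I$. The probability of this event tends to one as $T\to\infty$ and $I\uparrow\mathbb R$. This proves the convergence and (ii). Part (iii) follows for bounded local functions by passing to the limit, and in general by density.

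It remains to prove invariance. Fix $t>0$ in the original loss network. A point is covered by no request during $[0,t]$ with probability $e^{-\lambda t\rho_1}>0$. By ergodicity, such points exist on both sides of any window. Between two of them the evolution involves finitely many calls and ignores all the others.

This defines the infinite process. It also shows that, on the window, the infinite process started from $\mu$ can be coupled with the stationary process on $I$ with probability tending to one. Hence $\mu$ is invariant. $\square$

## 7. Conclusion

The restriction to light traffic in perfect simulation of this network comes from tracing the ancestry of individual calls. When only sections and very long calls are traced, the clan is sub-critical at every arrival rate. The blocks needed have size polynomial in $\lambda H$, because the calls through a point are never too strongly correlated with the rest of the cable.

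The exponent in (1.3) is large and has not been optimized, and the algorithm has not been implemented. The theorem concerns the limit $\mu$ of the finite-cable equilibria and does not assert that there are no other invariant measures. We also leave open whether the loss network's own dynamics relax in polynomial time.

## References

Anand, K., Göbel, A., Pappik, M. and Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. *APPROX/RANDOM 2023*.

Blanchet, J. and Dong, J. (2015). Perfect sampling for infinite server and loss systems. *Adv. Appl. Probab.* 47.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.* 192.

Brändén, P., Leake, J. and Pak, I. (2023). Lower bounds for contingency tables via Lorentzian polynomials. *Israel J. Math.* 253.

Chan, Y. J., Heydenreich, M. and Jansen, S. (2026). Markov renewal theory for transfer operators and point processes on the line. arXiv:2605.21638.

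Fernández, R., Ferrari, P. A. and Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* 102.

Ferrari, P. A. and Garcia, N. L. (1998). One-dimensional loss networks and conditioned $M/G/\infty$ queues. *J. Appl. Probab.* 35.

Garcia, N. L. and Marić, N. (2005). Improved bounds for perfect simulation of a continuous one-dimensional loss network. arXiv:math/0504254.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W. and Schiller, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapid mixing. Preprint.

Häggström, O. and Steif, J. E. (2000). Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combin. Probab. Comput.* 9.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

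Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51.

Kelly, F. P. (1991). Loss networks. *Ann. Appl. Probab.* 1.

Louth, G., Mitzenmacher, M. and Kelly, F. P. (1994). Computational complexity of loss networks. *Theoret. Comput. Sci.* 125.

OpenAI (2026). Preprint on approximate counting of common bases of two matroids. Cited from memory and not verified.
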